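# Where Misspecification Spreads: A Graphical Criterion for the Bias and the Support of the Quasi-True Parameter in Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a misspecified structural equation model, maximum likelihood (ML) and penalized likelihood (PL) estimate a quasi-true parameter. We determine which of its coordinates are correct and which true zeros it retains. The fitted factor model has uncorrelated errors, free factor covariances, and two correctly specified pure indicators per factor. Either every other item has a loading fixed at zero, or none does. The population may contain any pattern of omitted loadings and error covariances on those other items. Reachability in a directed graph on the factors separates the parameters into two classes. The first class has no bias, however large the omitted terms are, whenever the quasi-true parameter is unique. Every parameter in the second class is biased, for almost all true values and almost all small omitted terms. This determines the loadings selected by PL with oracle tuning. In the exploratory design, one omitted error covariance generically causes every candidate cross-loading to be selected. For correct measurement models with at least three indicators per factor and no cross-loadings, we also characterize the factors whose measurement is unaffected by all small violations of a recursive structural model.

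## Introduction

Huang, Chen, and Weng (2017) proved that PL for structural equation modeling (SEM) has the oracle property even under misspecification. Their oracle knows the support of the quasi-true parameter, which is the minimizer of the population ML discrepancy (White, 1982). Their theory does not say how this support is related to the true one. That depends on an older question: if one part of a model is wrong, which ML estimates become inconsistent?

Burt (1976) observed that a structural model can change the measurement of its factors, and called this interpretational confounding. Kaplan and Wenger (1993) related the spread of specification errors to asymptotic covariances between estimators. The closest work is that of Yuan, Marshall, and Bentler (2003), who analyzed the estimating equations and showed that many parameters in misspecified models remain correct (see also Kolenikov, 2011). Robustness conditions are also known for equation-by-equation estimators (Bollen, Gates, & Fisher, 2018; Shimokawa, 2025; Spirtes et al., 1998). To our knowledge, no necessary and sufficient graphical criterion has been given for ML with latent variables.

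This paper gives such criteria under the conditions below. The difficult direction is to show that *every* parameter reached by an error is biased. First-order calculations do not suffice for our argument, because an error can travel through loadings whose true values are zero. We follow it to arbitrarily high order.

## Notation and Conditions

Consider $P$ items and $M\ge2$ factors, with unrestricted means. The $k$th unit vector is written $e_k$, and row $i$ of a loading matrix $\Lambda$ is written $\lambda_i^T$. For positive definite matrices of order $P$, put

$$\mathcal D(\Sigma_0,\Sigma)=\operatorname{tr}(\Sigma^{-1}\Sigma_0)-\log|\Sigma^{-1}\Sigma_0|-P,$$

and use the same notation for other orders. The quasi-true parameter $\theta^*$ minimizes $\mathcal D(\Sigma_0,\Sigma(\theta))$, where $\Sigma_0$ is the population covariance matrix.

**Condition A.** The fitted model is $\Sigma(\theta)=\Lambda\Phi\Lambda^T+\Psi$, where $\Phi$ is a free symmetric matrix and $\Psi=\operatorname{diag}(\psi_i)$. Item $i$ may load only on the factors in a set $S_i$. Each factor $k$ has two *anchors* $a_k,b_k$ with $S_{a_k}=S_{b_k}=\{k\}$. The loading of the *marker* $a_k$ is fixed at one, and all other permitted loadings are free. The parameter space is $\Theta=\{\theta:\Sigma(\theta)\succ0\}$.

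**Condition B.** The population follows the model with parameter $\theta_0$, augmented by a given list of *omitted terms* with coefficient vector $\xi$. An omitted term is a loading $(i,l)$ with $l\notin S_i$, or an error covariance $\{i,i'\}$. No omitted term involves an anchor. Each item has a nonempty set $A_i\subseteq S_i$ of *active* loadings. The *null* loadings, indexed by $S_i\setminus A_i$, are zero in $\theta_0$.

**Condition C.** Either (1) $|S_i|<M$ for every item, or (2) $|S_i|=M$ for every item that is not an anchor.

Condition A uses the two-indicator rule for identification and does not exclude improper solutions. In Condition B, the null loadings are the candidates that PL should remove. Condition C(1) covers confirmatory and semi-confirmatory designs in which each item has some loading fixed at zero. Condition C(2) is the exploratory design. Throughout, "almost every $\theta_0$" refers to Lebesgue measure on the free active loadings, positive definite $\Phi_0$, and positive error variances.

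Call an item a *source* if it is involved in an omitted term. Define a directed graph on the factors by

$$j\Rightarrow k\quad\text{if some item } i \text{ has } j\in A_i \text{ and } k\in S_i. \tag{1}$$

The factors in $A_i$, for any source $i$, have *rank* zero. The rank of another factor is its directed distance from these factors, possibly infinite. Let $J$ be the set of factors of finite rank. An item is *exposed* if $A_i\cap J\ne\emptyset$. Every source is exposed, and every exposed item has $S_i\subseteq J$.

## Theorems and Proofs

**Theorem 1 (containment).** Assume Condition A. Let $J$ be any set of factors, and let $I$ be a set of items with $S_i\subseteq J$ for $i\in I$. Suppose that the remaining items satisfy $Y_1=\Lambda_1\eta_1+\varepsilon$, with loadings permitted by the model, where $\eta_1$ contains the factors outside $J$. Suppose that $\varepsilon$ has diagonal covariance $\Psi_1\succ0$ and is uncorrelated with $\eta_1$ and $Y_I$. Otherwise let $\Sigma_0\succ0$ be arbitrary.

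If $\theta^*$ exists and is unique, it assigns the true loadings and error variances to all items outside $I$, and the true covariance matrix to $\eta_1$.

*Proof:* The markers give $\Lambda_1$ full column rank. Put
$$V=(\Lambda_1^T\Psi_1^{-1}\Lambda_1)^{-1},\qquad T=V\Lambda_1^T\Psi_1^{-1}.$$
Let the rows of $T_\perp$ be a basis of the left null space of $\Lambda_1$. Then $Y_1\mapsto(TY_1,T_\perp Y_1)$ is invertible. In the population, $T_\perp Y_1$ is uncorrelated with $(TY_1,Y_I)$.

Given $\theta\in\Theta$, define $\theta'$ as follows. Give the items outside $I$ their true parameters. Keep $\Phi_{JJ}$ and the parameters of the items in $I$, and set

$$\Phi'_{J^cJ}=T\Lambda_{I^c\cdot}\Phi_{\cdot J},\qquad \Phi'_{J^cJ^c}=T\,\Sigma(\theta)_{I^cI^c}T^T-V. \tag{2}$$

Since items in $I$ load only on $J$, the parameters $\theta$ and $\theta'$ imply the same covariance for $(TY_1,Y_I)$. Under $\theta'$, the vector $T_\perp Y_1$ is uncorrelated with this pair and has its population covariance. Hence $\theta'\in\Theta$.

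The discrepancy is twice a Gaussian Kullback–Leibler divergence. It is therefore the sum of a marginal term for $(TY_1,Y_I)$ and a nonnegative conditional term. Passing to $\theta'$ preserves the first term and makes the second zero. By uniqueness, $(\theta^*)'=\theta^*$.

It remains to identify the covariance of $\eta_1$. Put $W=\Sigma^{-1}(\Sigma_0-\Sigma)\Sigma^{-1}$, so that $d\mathcal D=-\operatorname{tr}(W\,d\Sigma)$. The estimating equations at $\theta^*$ are

$$W_{ii}=0,\qquad \Lambda^TW\Lambda=0,\qquad (W\Lambda\Phi)_{ik}=0\ \text{ for each free loading}. \tag{3}$$

Extend $T$ by zero columns on $I$. Because $\Psi_1T^T=\Lambda_1V$, the columns of $\Sigma T^T$ lie in the column space of $\Lambda$. Thus
$$\operatorname{Cov}(\eta_1)-\Phi^*_{J^cJ^c}=T(\Sigma_0-\Sigma)T^T=T\Sigma W\Sigma T^T=0.\qquad∎$$

The matrix $T$ gives the factor scores of Bartlett (1937). Theorem 1 is a global version of the kind of robustness found by Yuan et al. (2003), and the items in $I$ need not follow any factor model. The main result shows that no further parameter escapes.

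**Theorem 2 (exact extent of the bias).** Assume Conditions A–C, and let $J$ be defined by (1). For almost every $\theta_0$, there is a neighborhood of $\xi=0$ on which $\theta^*$ exists and is unique. For almost every $\xi$ in this neighborhood:

(a) If an item is not exposed, its loadings and error variance in $\theta^*$ equal their true values.

(b) If an item is exposed, its error variance and every one of its free loadings, including the null loadings, differ from their true values.

(c) The variance of factor $j$ is correct if and only if $j\notin J$. The correlation of distinct factors $j,k$ is correct if and only if $j,k\notin J$.

The proof uses four lemmas. Call $\theta_0$ *regular* if its null loadings are zero, $\Sigma(\theta_0)\succ0$, the matrix $\Phi_0\succ0$ has no zero entry, and each $b_k$ has a nonzero loading. The other free active loadings and the marker error variances are allowed to vanish.

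**Lemma 1.** If $\theta_0$ is regular, then $\theta^*$ exists, is unique, and is analytic near $(\theta_0,\xi=0)$. Let $g$ be a coordinate of $\theta$ or a squared factor correlation. If $g(\theta^*)-g(\theta_0)$ is not identically zero near one such point, then it is nonzero for almost every $\theta_0$ and almost every sufficiently small $\xi$.

*Proof:* Write $a$ for the set of markers. For $k\ne j$ and each non-marker $i$,
$$\phi_{jk}=\sigma_{a_ja_k},\qquad \lambda_{b_jj}=\frac{\sigma_{b_ja_k}}{\sigma_{a_ja_k}},\qquad \phi_{jj}=\frac{\sigma_{a_jb_j}}{\lambda_{b_jj}},\qquad \lambda_i=\Phi^{-1}\Sigma_{ai}.$$
Subtraction then gives $\Psi$. Thus $\theta\mapsto\Sigma(\theta)$ has a rational left inverse that is smooth at $\Sigma(\theta_0)$.

It follows that the Hessian of $\mathcal D$ is positive definite at $\theta_0$ when $\xi=0$. It also follows that, for nearby populations, every parameter with small discrepancy is near $\theta_0$. The implicit function theorem gives the first claim.

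By implicit differentiation, the Taylor coefficients in $\xi$ of $g(\theta^*)-g(\theta_0)$ are rational functions of $\theta_0$, defined at all regular points. Under the hypothesis, one of them is a nonzero rational function, so it is nonzero almost everywhere. A nonzero analytic function of $\xi$ on a ball has a null zero set. ∎

It is therefore enough to exhibit bias in specially chosen populations. We use populations in which the markers have little or no error.

Let $o$ denote the non-markers and $L$ their loading matrix. Let $U=\operatorname{diag}(u_k)$ contain the marker error variances. The covariance of the markers, the regression of the other items on them, and the residual covariance are

$$\Xi=\Phi+U,\qquad \Pi=L(I-U\Xi^{-1}),\qquad \Omega=\Psi_{oo}+L(U-U\Xi^{-1}U)L^T.$$

A subscript zero denotes the population version, including the omitted terms. With $\Delta=\Pi_0-\Pi$,

$$\mathcal D(\Sigma_0,\Sigma)=\mathcal D(\Xi_0,\Xi)+\mathcal D(\Omega_0,\Omega)+\operatorname{tr}(\Omega^{-1}\Delta\Xi_0\Delta^T). \tag{4}$$

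Let $Z$ consist of the non-marker rows of $W\Lambda$, with row $r$ written $Z_r^T$. Differentiating (4) in the error covariance matrix and in $L$ gives

$$W_{oo}=\Omega^{-1}(\Omega_0+\Delta\Xi_0\Delta^T-\Omega)\Omega^{-1},\qquad Z=(W_{oo}LU+\Omega^{-1}\Delta\Xi_0)\Xi^{-1}. \tag{5}$$

Write $e_{a_k}$ as $\Lambda e_k$ minus its non-marker part. Given the other equations in (3), the equation $W_{a_ka_k}=0$ becomes

$$\sum_{r\in o}\lambda_{rk}Z_{rk}-\sum_{r<r'\in o}\lambda_{rk}\lambda_{r'k}W_{rr'}=0. \tag{6}$$

A *test family*, indexed by $t$, is built from a source $i$, one omitted term involving $i$, and a factor $j\in A_i$. Set all other omitted terms to zero, and take $\Phi_0=I+\mathbf 1\mathbf 1^T$. Each non-marker receives at most one nonzero active loading and is then said to be *on* that factor.

The source $i$ is on $j$ with loading $\alpha$. Each $b_k$ is on $k$. All nonzero active loadings other than $\alpha$ equal one. Non-marker error variances equal one, except that those of the $b_k$ may be one or two. There are three cases.

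- **Case 1.** The term is a loading $(i,l)$. Give it the value $t$ and put $U_0=0$.
- **Case 2.** The term is a covariance $\{i,i'\}$ with $j\in S_{i'}$. Give it a fixed value $\omega$, give $i'$ no loading, and put $U_0=te_je_j^T$.
- **Case 3.** The term is a covariance $\{i,i'\}$ with $j\notin S_{i'}$. Give it a fixed value $\omega$, put $i'$ on some $j'\in A_{i'}$, and put $U_0=te_{j'}e_{j'}^T$. Here $j'\ne j$.

Non-markers other than $i$ and $i'$ are called *clean*. We first choose a small $\alpha\ne0$, then a small $\omega\ne0$, and then let $t\to0$.

Write $X=U-U_0=\operatorname{diag}(x_k)$ for the bias in the marker error variances. Let $E$ be the off-diagonal part of the true error covariance of the non-markers. Let $G_r$ be $((\Phi_0)_{S_rS_r})^{-1}$ padded with zeros, and put $H_r=\Phi_0^{-1}-G_r\succeq0$. Direct inversion gives

$$(G_r)_{kl}=\delta_{kl}-\frac1{|S_r|+1}\quad(k,l\in S_r),\qquad (\Phi_0^{-1})_{kl}=\delta_{kl}-\frac1{M+1}. \tag{7}$$

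Thus $G_r$ has no zero entry on $S_r\times S_r$. If $|S_r|<M$, then $(H_r)_{kl}\ne0$ for all $k\in S_r$ and all $l$. If $|S_r|=M$, then $H_r=0$.

**Lemma 2.** In a test family at $t=0$, we have $\theta^*=\theta_0$, $W\Lambda=0$, and $W_{oo}=E$. Let a dot denote the derivative at this point, and put

$$d_r=\Phi_0\dot\lambda_{0r}+\dot X\lambda_r+\dot U\sum_{r'}E_{rr'}\lambda_{r'},$$

where $\lambda_{0r}$ includes omitted loadings. For each non-marker $r$,

$$\dot\lambda_r=G_rd_r,\qquad \dot Z_r=H_rd_r/\psi_r,\qquad \dot\psi_r=-\lambda_r^T\dot X\lambda_r. \tag{8}$$

For distinct $r,r'$ on the same factor $k$,

$$\dot W_{rr'}=-\lambda_{rk}\lambda_{r'k}\dot x_k/(\psi_r\psi_{r'}). \tag{9}$$

These formulas also hold for derivatives in $(U,t)$ when $U$ is prescribed and only the other parameters are fitted.

*Proof:* At $t=0$ and $\theta=\theta_0$, we have $U=0$ and $\Delta=0$. Equation (5) gives $W_{oo}=E$ and $Z=0$. By (4), the derivative in $\Phi$ vanishes. Hence $\Lambda^TW\Lambda=0$, and the marker rows of $W\Lambda$ vanish too.

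Equation (6) holds because $i$ and $i'$ are not on the same factor. So $\theta_0$ is stationary. For small $\omega$, it is the unique nearby stationary point and equals $\theta^*$.

Next, $\dot\Delta_r=\dot\lambda_{0r}-\dot\lambda_r+\Phi_0^{-1}\dot X\lambda_r$. Substitution in (5) gives
$$\psi_r\dot Z_r=\Phi_0^{-1}d_r-\dot\lambda_r.$$
By (3), $\Phi_0\dot Z_r$ vanishes on $S_r$, while $\dot\lambda_r$ is supported on $S_r$. This proves the first two formulas in (8).

Finally, writing $\Psi$ for its non-marker block,
$$\dot W_{oo}=-\Psi^{-1}(\dot\Psi+L\dot XL^T)\Psi^{-1}-\Psi^{-1}\dot\Omega E-E\dot\Omega\Psi^{-1},\qquad \dot\Omega=\dot\Psi+L\dot UL^T.$$
Off the diagonal, $\dot\Omega$ joins only items on the same factor, and $E$ never joins such items. The last two terms therefore vanish on the diagonal and on pairs that share a factor. The remaining formulas follow, using $\dot W_{rr}=0$. The derivation of (8) and (9) did not use the estimating equations for $U$. ∎

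Define the following constants at $t=0$:

$$c_k=\sum_{r\text{ on }k}\frac{\lambda_{rk}^2(H_r)_{kk}}{\psi_r}+\sum_{r<r'\text{ on }k}\frac{\lambda_{rk}^2\lambda_{r'k}^2}{\psi_r\psi_{r'}}. \tag{10}$$

The contribution of $b_k$ bounds $c_k$ away from zero.

**Lemma 3.** Under Condition C, every test family has the following properties.

(a) $\dot x_j\ne0$. All other $\dot x_k$ vanish, except possibly $\dot x_{j'}$ in Case 3, where $|\dot x_{j'}|<|\dot x_j|$.

(b) $\dot\psi_i\ne0$, and $\dot\lambda_{ik}\ne0$ for every $k\in S_i$.

(c) For every $k\in S_i$ of positive rank,
$$\lambda_{ik}Z_{ik}+\lambda_{i'k}Z_{i'k}-\lambda_{ik}\lambda_{i'k}W_{ii'}=q_kt^2+O(t^3),\qquad q_k\ne0.$$
Terms involving $i'$ are absent in Case 1.

*Proof:* Write $G,H,d$ for the quantities belonging to $i$, and use primes for $i'$. Differentiate (6) and apply Lemma 2. If neither $i$ nor $i'$ is on $k$, the result is $c_k\dot x_k=0$. For $j$, it is

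$$c_j\dot x_j+\alpha\,[H(d-\alpha\dot x_je_j)]_j=\omega\alpha\,(G'd')_j. \tag{11}$$

A symmetric equation holds for $j'$ in Case 3. Also, (8) gives

$$q_k=(Gd)_k(Hd)_k+(G'd')_k(H'd')_k-\omega(Gd)_k(G'd')_k. \tag{12}$$

*Case 1.* Here $d=\Phi_0e_l+\alpha\dot x_je_j$. On $S_i$, every entry of $G\Phi_0e_l$ equals $\beta=1/(|S_i|+1)$, and every entry of $H\Phi_0e_l$ equals $-\beta$. Thus $\dot x_j=\alpha\beta/c_j$. For $k\in S_i$,
$$(Gd)_k=\beta+O(\alpha^2),\qquad (Hd)_k=-\beta+O(\alpha^2).$$
Both are nonzero, and so is $q_k$.

*Case 2.* Here $d=\alpha\dot x_je_j$ and $d'=\omega\alpha(1+\dot x_j)e_j$. Equation (11) gives
$$\dot x_j=\frac{\omega^2\alpha^2G'_{jj}}{c_j-\omega^2\alpha^2G'_{jj}}>0.$$
By (7), $(Gd)_k\ne0$ on $S_i$. There are three possibilities in (12).

1. Under C(2), only the third term remains, and it is nonzero.
2. Under C(1) with $k\notin S_{i'}$, only the first term remains, and it is nonzero.
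3. Under C(1) with $k\in S_{i'}$, the second term has exact order $\omega^2$, and the others are $O(\omega^4)$.

*Case 3.* Condition C(1) must hold. Now
$$d=\alpha\dot x_je_j+\omega(1+\dot x_{j'})e_{j'},\qquad d'=\dot x_{j'}e_{j'}+\omega\alpha\dot x_je_j,$$
and the two equations are
$$c_j\dot x_j+\omega\alpha(1+\dot x_{j'})H_{jj'}=\omega\alpha(G'd')_j,\qquad c_{j'}\dot x_{j'}+\omega\alpha\dot x_jH'_{j'j}=\omega(Gd)_{j'}.$$
They give
$$\dot x_j=-\omega\alpha H_{jj'}/c_j+O(\omega^3),\qquad \dot x_{j'}=O(\omega^2).$$
Consequently,
$$d=\omega\left(e_{j'}-\frac{\alpha^2H_{jj'}}{c_j}e_j\right)+O(\omega^3),\qquad d'=O(\omega^2).$$
By (7) and the choice of small $\alpha\neq0$, both $(Gd)_k$ and $(Hd)_k$ have exact order $\omega$ for $k\in S_i$. The first term of (12) therefore dominates.

In all three cases, $\dot\psi_i=-\alpha^2\dot x_j\ne0$. ∎

The next lemma carries a bias forward even when it is of very high order in $t$.

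**Lemma 4.** A clean item with no true loading has zero fitted loadings and a zero row in $W$. If a clean item $r$ is on $k$, and either $u_{0k}\equiv0$ or $k=j$, then

$$\begin{aligned}\lambda_r-\lambda_{0r}&=x_k\{G_re_k+o(1)\},\\ Z_r&=x_k\{H_re_k/\psi_r+o(1)\},\\ \psi_r-\psi_{0r}&=-x_k\{1+o(1)\}.\end{aligned} \tag{13}$$

If $u_{0k}\equiv0$, then row $r$ of $W$ is $O(x_k)$. In that case $W_{rr'}=-x_k\{1/(\psi_r\psi_{r'})+o(1)\}$ for any other clean item $r'$ on $k$.

*Proof:* Choose a small box around $\theta_0$ on which the discrepancy is strictly convex for all nearby populations. Prescribe $U$ near zero and minimize over the other parameters in the box. The solution is analytic in $(U,t)$.

Suppose $u_{0k}\equiv0$, and prescribe $u_k=0$. Give item $r$ its true parameters and leave all other parameters unchanged. The implied covariance of the other items does not change. In both the model and the population, the regression of $Y_r$ on those items is $Y_{a_k}$, with residual variance $\psi_{0r}$.

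The conditional discrepancy for $Y_r$ is therefore zero. By uniqueness, the fitted parameters of $r$ were already true. Moreover, row $r$ of $\Sigma^{-1}$ equals row $r$ of $\Sigma_0^{-1}$, so row $r$ of $W=\Sigma^{-1}\Sigma_0\Sigma^{-1}-\Sigma^{-1}$ vanishes. For a clean item with no true loading, this argument needs no restriction on $U$.

The biases of item $r$ and its rows of $W$ and $Z$ thus vanish on the hyperplane $u_k=0$. Each is $u_k$ times an analytic function of $(U,t)$. Lemma 2 gives the stated values of these functions at the origin. Substitute the optimal $U$, for which $u_k=x_k$.

If $k=j$, then (13) follows directly from (8) and $\dot x_j\ne0$. ∎

*Proof of Theorem 2:* Apply Theorem 1 with $I$ equal to the set of exposed items. This proves (a) and the assertions of correctness in (c). By Lemma 1, it remains to find, for each other parameter, a test family in which its bias is not identically zero. Lemma 3(b) does this for the parameters of a source.

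*1. Choice of a chain.* Let a factor $k_n$ have finite rank $n$. Take a shortest chain
$$k_0\Rightarrow k_1\Rightarrow\cdots\Rightarrow k_n.$$
Let $i_s$ witness the $s$th arrow, so that $k_{s-1}\in A_{i_s}$ and $k_s\in S_{i_s}$. By minimality, the $i_s$ are distinct. None is an anchor, and none with $s\ge2$ is a source.

If $n\ge1$ and some source $i$ has $k_1\in S_i$, choose $i_1=i$ and $k_0\in A_i$. Otherwise choose any source $i$ with $k_0\in A_i$. In the latter case, $i_1$, if present, is not a source.

Build a test family from $i$ and $j=k_0$, and put each $i_s$ on $k_{s-1}$. We also allow one additional clean item on $k_n$. All remaining clean non-anchors receive no loading. By Lemma 4, they contribute nothing to (6).

*2. Propagation.* We claim that

$$x_{k_s}=\kappa_st^{2^s}\{1+o(1)\},\qquad \kappa_s\ne0,\quad 0\le s\le n. \tag{14}$$

Lemma 3 gives the claim for $s=0$.

For a factor $k$ of positive rank, $u_{0k}\equiv0$ and all items on $k$ are clean. By Lemma 4, the terms of (6) involving only items on $k$ sum to $x_k\{c_k+o(1)\}$. A pair with just one item on $k$ contributes $o(1)x_k$, since the other item's fitted loading on $k$ tends to zero. Hence

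$$\{c_k+o(1)\}x_k=-f_k, \tag{15}$$

where $f_k$ collects the terms of (6) involving no item on $k$.

Take $k=k_s$. A term involving an item on a later factor $k_p$ is $O(x_{k_p}^2)$, again by Lemma 4. If $s\ge2$, minimality leaves $i_s$ as the only other contributing item. Condition C(1) holds in this situation, since all finite ranks under C(2) are at most one. By (7) and (13),

$$f_{k_s}=\{(G_{i_s})_{k_sk_{s-1}}(H_{i_s})_{k_sk_{s-1}}+o(1)\}x_{k_{s-1}}^2+O\Big(\sum_{p>s}x_{k_p}^2\Big), \tag{16}$$

and the displayed coefficient is nonzero.

For $s=1$, the first term is replaced by $\{q+o(1)\}t^2$ with $q\ne0$. If $i_1=i$, this is Lemma 3(c). Otherwise no source may load on $k_1$, Condition C(1) holds, and (13) applies to $i_1$.

Now use (15) and (16) for $s=n,n-1,\ldots,2$. At each step, the later variables have already been shown to be $O(x_{k_s}^2)$. Their contribution can therefore be absorbed on the left of (15). It follows that $x_{k_s}$ equals $x_{k_{s-1}}^2$ times a function with a nonzero limit. The equation for $s=1$ then shows that $x_{k_1}$ has exact order $t^2$. This proves (14).

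*3. Item parameters.* Let $r$ be exposed and not a source. Choose $k_n\in A_r$ of least rank. Then $r$ is not one of the $i_s$.

If $r$ is a marker, the bias in its error variance is $x_{k_n}$. Otherwise put $r$ on $k_n$, as $b_{k_n}$ or as the additional clean item. Equations (7), (13), and (14) show that all its free parameters are biased. This proves (b).

*4. Factor parameters.* Use $\Sigma_0-\Sigma=\Sigma W\Sigma$, together with $\Sigma e_{a_k}=\Lambda\Phi e_k+u_ke_{a_k}$ and (3). For any factors $h,k$,
$$(\Xi_0-\Xi)_{hk}=u_h(W\Lambda\Phi)_{a_hk}+u_k(W\Lambda\Phi)_{a_kh}+u_hu_kW_{a_ha_k}.$$
By Lemma 2, this is $O(t)(|u_h|+|u_k|)$. Since $\Phi=\Xi-U$, the variance of $h=k_n$ has bias $-x_h\{1+o(1)\}$.

For a correlation $\varrho_{hk}$ with at least one factor in $J$, let $h$ have the smaller rank $n$. Use a chain ending at $h$ with no additional item. Since the true factor variances equal two,

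$$\log(\varrho_{hk}/\varrho_{0,hk})=\tfrac14(x_h+x_k)+O(t)(|u_h|+|u_k|+|x_h|+|x_k|). \tag{17}$$

If $n=0$, Lemma 3(a) shows that this has exact order $t$.

If $n\ge1$, both true marker error variances are zero, and $b_k$ is the only item on $k$. Only $i_n$ can contribute to $f_k$, together with $i$ and $i'$ when $n=1$. Thus $f_k=O(t^{2^n})$.

The calculations above show that neither $\kappa_n$ nor the coefficient of $t^{2^n}$ in $f_k$ depends on $\psi_{0,b_k}$. On the other hand, $c_k=(H_{b_k})_{kk}/\psi_{0,b_k}$. By (15), at least one of the choices $\psi_{0,b_k}\in\{1,2\}$ prevents cancellation in (17). This proves (c). ∎

Theorem 2 shows that free factor correlations do not transmit bias, whereas a free loading can do so even if its true value is zero. Transmission also has a direction.

For example, take three factors with no active cross-loadings, and omit an error covariance between two items of factor 1. With no cross-loadings freed, $J=\{1\}$. Allowing an item of factor 2 to load on factor 1 leaves $J$ unchanged. Allowing an item of factor 1 to load on factor 2 biases every free measurement parameter of factor 2.

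The theorem also identifies the support recovered by PL.

**Corollary 1.** Assume Conditions A–C, and let $(\theta_0,\xi)$ be as in Theorem 2, with $\xi$ sufficiently small and all active loadings nonzero. Let $\widehat\Sigma_N$ be the covariance matrix of $N$ independent observations from a population with covariance $\Sigma_0$ and finite fourth moments. Let $\hat\theta$ minimize
$$\mathcal D(\widehat\Sigma_N,\Sigma(\theta))+\sum\rho(|\lambda_{ik}|,\gamma)$$
on a compact subset of $\Theta$ whose interior contains $\theta^*$. Here $\rho$ is the SCAD penalty (Fan & Li, 2001) or MCP (Zhang, 2010), and the sum includes every null loading. If $\gamma\to0$ and $\sqrt N\gamma\to\infty$, then, with probability tending to one:

(a) The nonzero estimated loadings are exactly the active loadings and the null loadings of exposed items.

(b) Under C(2), if at least one error covariance is omitted, every free loading is selected.

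*Proof:* Uniform convergence gives $\hat\theta\to_P\theta^*$. The nonzero coordinates of $\theta^*$ are therefore selected, and their penalties are eventually constant near $\theta^*$.

Let $\tilde\theta$ be the local unpenalized estimator with the zero loadings of $\theta^*$ imposed. At $\tilde\theta$, the gradient is $O_P(N^{-1/2})$ on those coordinates and zero on the others. By local strong convexity, the criterion at $\hat\theta$ minus that at $\tilde\theta$ is at least
$$\sum_{q:\,\theta_q^*=0}\left\{\rho(|\hat\theta_q|,\gamma)+c\hat\theta_q^2-O_P(N^{-1/2})|\hat\theta_q|\right\}$$
for some $c>0$.

Both penalties satisfy $\rho(z,\gamma)+cz^2\ge c'\gamma z$ for all $z\ge0$, with $c'>0$ independent of $\gamma$. Hence these coordinates of $\hat\theta$ vanish with probability tending to one. Theorem 2 now gives (a). Under C(2), a single source makes every factor reachable, which gives (b). ∎

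The selection argument is the standard one behind the oracle theorems of Fan and Li (2001) and Huang et al. (2017). What the corollary adds is the identity of the selected support. PL removes all null loadings asymptotically if and only if no exposed item has one. In the exploratory design, the oracle property can hold while the oracle itself removes nothing.

We now consider errors in the structural model. Let a directed acyclic graph on the factors specify $\eta=B\eta+\zeta$, with uncorrelated disturbances of positive variance. Let $\mathcal C$ be the resulting set of factor covariance matrices. Correlated exogenous factors can be represented by a complete acyclic subgraph.

Write $\operatorname{fa}(v)$ for $v$ together with its parents. Call $j$ *removable* if its children can be ordered $v_1,\ldots,v_m$ so that

$$\operatorname{fa}(j)\subset\operatorname{fa}(v_1)\subset\cdots\subset\operatorname{fa}(v_m). \tag{18}$$

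This notion is used in structure learning for vertices that can be marginalized out (Mokhtarian, Akbari, Ghassami, & Kiyavash, 2021).

**Theorem 3 (interpretational confounding).** Suppose that every item loads on one factor, every factor has at least three items including a marker, and this measurement model with uncorrelated errors is correct. Fit it under the restriction $\Phi\in\mathcal C$. Let the true factor covariance be $\Phi_0+\xi$, where $\Phi_0\in\mathcal C$ and $\xi$ is symmetric. For almost all values of the measurement and structural parameters:

(a) If $j$ is removable, all loadings and error variances of its items are correct in $\theta^*$ for every sufficiently small $\xi$.

(b) If $j$ is not removable, every free loading and error variance of its items is biased for almost every sufficiently small $\xi$.

*Proof:* Lemma 1 carries over, with $\lambda_{b_jj}$ recovered from a third item of the same factor. No nonzero factor covariance is now needed.

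First consider changing $\Phi\in\mathcal C$ to $\Phi+se_je_j^T$. Fix a topological order. A positive definite matrix belongs to $\mathcal C$ exactly when the regression of each variable on its predecessors uses only its parents.

The change can affect this regression only for a child $v$ of $j$. Let $Q$ be the predecessors of $v$. By the Sherman–Morrison formula, the coefficient vector changes by

$$-\frac{sB_{vj}}{1+s(\Phi_{QQ}^{-1})_{jj}}\,\Phi_{QQ}^{-1}e_j,\qquad \Phi_{QQ}^{-1}e_j=\sum_{w\in Q}\frac{(I-B)_{wj}}{\operatorname{Var}(\zeta_w)}(I-B)_{wQ}^T. \tag{19}$$

The support of this sum lies in the union of $\operatorname{fa}(j)$ and the families of the earlier children of $j$. For generic parameters it equals that union.

If $j$ is removable, $\mathcal C$ is therefore closed under small changes of $\phi_{jj}$. If $j$ is not removable, $e_je_j^T$ is not tangent to $\mathcal C$ at a generic point.

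For (a), apply construction (2) to $\theta^*$ with $J^c=\{j\}$. It multiplies row and column $j$ of $\Phi^*$ by a number near one and changes the diagonal entry slightly. Both operations preserve $\mathcal C$. The discrepancy does not increase, so uniqueness proves (a).

For (b), take a generic $\Phi_0$, put $U_0=0$, and replace $\xi$ by $t\xi$. Equip symmetric matrices with the inner product $\operatorname{tr}(\Phi_0^{-1}A\Phi_0^{-1}A')$. Let $\mathcal P$ be the projection orthogonal to the tangent space of $\mathcal C$.

The derivative $\dot\theta^*$ minimizes the quadratic term of (4). Minimizing first over $\dot\Phi$, the loadings, and the non-marker error variances leaves

$$\tfrac12\|\mathcal P(\xi-\dot X)\|^2+\sum_kc_k\dot x_k^2. \tag{20}$$

Here $c_k$ is given by (10) for the present $\Phi_0$. It is positive because each factor has at least two non-markers.

Put $p_k=\mathcal P(e_ke_k^T)$. Let $R$ be their Gram matrix, and let $C=\operatorname{diag}(c_k)$. Then
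$$(2C+R)\dot x=(\langle p_k,\xi\rangle)_k.$$
Suppose that $\dot x_j=0$ for every $\xi$. The vector $z=(2C+R)^{-1}e_j$ then satisfies $\sum_kz_kp_k=0$. Hence $Rz=0$, so $2Cz=e_j$ and $p_j=0$. This contradicts the tangent statement above.

Thus $\dot x_j\ne0$ for some $\xi$. Each non-marker $r$ of factor $j$ then has
$$\dot\lambda_{rj}=\lambda_{rj}\dot x_j/\phi_{jj}\ne0,\qquad \dot\psi_r=-\lambda_{rj}^2\dot x_j\ne0.$$
The rationality argument of Lemma 1 completes the proof. ∎

A factor with no children is removable. A mediator whose direct path is fixed at zero is not, and neither is a common cause of two nonadjacent outcomes. For the models of Theorem 3, this identifies exactly the factors that are subject to the confounding described by Burt (1976). These are the factors for which estimating the measurement model first, as proposed by Rosseel and Loh (2024), prevents a bias in the measurement parameters.

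The assertions of bias in Theorems 2 and 3 are generic statements for small misspecification, and they do not imply that every bias is large. Theorem 2 does not cover fitted models with free error covariances, or designs that mix the two cases of Condition C.
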